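\documentclass[conference,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Distortion-Rate Theorem\\ for the Focal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dytso and Cardone showed that a stationary memoryless source on a finite alphabet has the same distortion-rate function under the blockwise focal loss, with any fixed focus parameter $\gamma\ge0$, as under the log loss. This paper gives a short, self-contained proof of their theorem and of the single-shot bounds behind it. In the converse, two uses of Bernoulli's inequality replace an optimization over the probability simplex. In the achievability, a closed-form compressor based on Shannon's cumulative probabilities replaces a greedy recursion. The proof also shows that the focal loss and the log loss never differ by more than $\log(1+\gamma)$.
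\end{abstract}

\section{Introduction}
In source coding with \emph{soft reconstruction}, the decompressor reports a probability distribution and is charged according to the probability that it gives to the true symbol. The usual charge is the \emph{log loss}. The \emph{focal loss}, which comes from machine learning, discounts this charge when the true symbol is already predicted well.

Let $\cX$ be a finite alphabet, and let $\cP(\cX)$ be the set of probability mass functions on it. All logarithms are binary.

\begin{definition}[Focal loss distortion \cite{lin,dc}]
For $\gamma\ge0$, let
\begin{equation}
\sfL_\gamma(t)=(1-t)^\gamma\log\frac1t,\qquad 0<t<1,
\end{equation}
with $\sfL_\gamma(0)=\infty$ and $\sfL_\gamma(1)=0$. Reconstructing $x\in\cX$ as $\hat P\in\cP(\cX)$ incurs the distortion $\sfd(x;\hat P)=\sfL_\gamma(\hat P(x))$.
\end{definition}

The log loss is the case $\gamma=0$. The main theorem of Dytso and Cardone~\cite[Thm.~3]{dc} states that, when this loss is applied to whole blocks of a stationary memoryless source, the distortion-rate function is $[H(X)-\sfR]^+$ for every $\gamma\ge0$. Our purpose is to prove this theorem more simply.

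\subsection{Literature Review}
Rate-distortion theory for the log loss was developed in~\cite{cwesel,cweissman}, and its single-shot version is due to Shkel and Verd\'u~\cite{sv}. The focal loss was proposed in~\cite{lin} and was brought to source coding in~\cite{dc}, which contains the only proof of the theorem that we know of.

Most of that proof is spent on two steps. First, the converse needs a certain maximum over $\cP(\cX)$ to stay bounded as $|\cX|$ grows. This is derived from a convex--concave property of $t\mapsto t^{(1-t)^\gamma}$ (whose verification is left to the reader), a majorization theorem that locates a maximizer, and an estimate of the remaining two-parameter problem. Second, the achievability adapts the greedy code of~\cite{sv}, whose cells are controlled through two arguments by contradiction.

The two losses have also been compared outside source coding. Mukhoti \emph{et al.}~\cite{mukhoti} bounded the expected focal loss below by the cross-entropy minus $\gamma$ times the entropy of the prediction, a correction that can be linear in the blocklength. Shah, Cardone, and Dytso~\cite{shah} showed that the two expected losses are finite together, and compared their minimal values.

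The tools that we use are classical. Bernoulli's inequality is already applied to the factor $(1-t)^\gamma$ in~\cite{mukhoti} and in the last step of~\cite[App.~A]{dc}. Proving a lossy converse through a Kraft-type sum goes back to Campbell~\cite{campbell}; see also~\cite{merhav}. Encoding sorted symbols by their cumulative probabilities is Shannon's idea~\cite[Sec.~9]{shannon}. The auxiliary distribution and the decompression rule in Section~\ref{sec:ach} are taken from~\cite{dc}, which builds on~\cite{sv}.

\subsection{Paper Contributions and Outline}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:conv} replaces the first step above by a one-line scalar inequality and proves the converse of~\cite{dc}. Section~\ref{sec:ach} replaces the second step by an explicit code and proves both achievability bounds of~\cite[Thm.~2]{dc}. Section~\ref{sec:asym} deduces the main theorem, with an explicit error term, and compares our statements with the original ones. Section~\ref{sec:concl} closes the paper. Theorems~\ref{thm:conv}--\ref{thm:main} are numbered as in~\cite{dc}. Their proofs assume only the inequalities of Bernoulli and Jensen.

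\section{Definitions and Single-Shot Preliminaries}
\label{sec:def}
We write $[i:j]=\{i,\ldots,j\}$ and $[y]^+=\max(y,0)$, and we use the conventions $0^0=1$ and $2^{-\infty}=0$. On $(0,1)$, the factor $(1-t)^\gamma$ is positive, non-increasing, and at most one. Hence $\sfL_\gamma$ is strictly decreasing on $[0,1]$, and
\begin{equation}
0\le \sfL_\gamma(t)\le\log(1/t).
\label{eq:trivial}
\end{equation}

The source is $X\sim R_X$, where $R_X\in\cP(\cX)$ is arbitrary.\footnote{The loss in~\cite{dc} also carries a normalized symbol weight $\omega$. It is absorbed there into the source law through $R_X=\omega P_X$, and the theorems are stated for $R_X$. The setting here is therefore the same.} Expectations are taken over the support of $R_X$. A code of size $M$, for an integer $M\ge1$, consists of a compressor $f:\cX\to[1:M]$ and a decompressor $g:[1:M]\to\cP(\cX)$. We denote its distortion on the symbol $x$ by
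\begin{equation}
\ell(x)=\sfd\big(x;g(f(x))\big),
\end{equation}
and the best average distortion at size $M$ by
\begin{equation}
d^*(M;\gamma)=\inf_{(f,g)}\bbE[\ell(X)].
\end{equation}

A block $X^n$ is treated as one symbol of $\cX^n$, with reconstructions in $\cP(\cX^n)$, and its distortion is divided by $n$. The resulting limit is denoted by $d_n^*(M;\gamma)$, so that $n\,d_n^*(M;\gamma)$ is the single-shot limit of $X^n$. For $\sfR\ge0$, the distortion-rate function is
\begin{equation}
\sfD(\sfR;\gamma)=\liminf_{n\to\infty}d_n^*\big(\lfloor2^{n\sfR}\rfloor;\gamma\big).
\label{eq:D}
\end{equation}

\section{Converse}
\label{sec:conv}
\subsection{Auxiliary Result}
The converse of~\cite{dc} is expressed through the quantity
\begin{equation}
h_\gamma(|\cX|)=\max_{P\in\cP(\cX)}\log\sum_{x\in\cX}P(x)^{(1-P(x))^\gamma}.
\label{eq:h}
\end{equation}
There is no need to find the maximizer, because each summand is at most a fixed multiple of $P(x)$.

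\begin{prop}
\label{prop:key}
For all $\gamma\ge0$ and $t\in[0,1]$,
\begin{equation}
t^{(1-t)^\gamma}\le1-(1-t)^{1+\gamma}\le(1+\gamma)\,t.
\label{eq:key}
\end{equation}
Consequently, $h_\gamma(|\cX|)\le\log(1+\gamma)$ for every finite $\cX$.
\end{prop}
\begin{IEEEproof}
Bernoulli's inequality states that, for $y\in[0,1]$, we have $(1-y)^r\le1-ry$ if $0\le r\le1$, and $(1-y)^r\ge1-ry$ if $r\ge1$. Taking $y=1-t$ and $r=(1-t)^\gamma$ gives the first inequality in~\eqref{eq:key}. Taking $y=t$ and $r=1+\gamma$ gives the second. For the last claim, set $t=P(x)$ and sum over $x$.
\end{IEEEproof}

\subsection{Converse Bound}
\begin{theorem}
\label{thm:conv}
For all $\gamma\ge0$ and $M\ge1$,
\begin{align}
d^*(M;\gamma)&\ge\big[H(X)-\log M-h_\gamma(|\cX|)\big]^+\label{eq:conv1}\\
&\ge\big[H(X)-\log M-\log(1+\gamma)\big]^+.\label{eq:conv2}
\end{align}
\end{theorem}
\begin{IEEEproof}
It suffices to consider codes with $\bbE[\ell(X)]<\infty$. Since $2^{-\sfL_\gamma(t)}=t^{(1-t)^\gamma}$, the definition~\eqref{eq:h} gives
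\begin{equation}
\sum_{x\in\cX}2^{-\ell(x)}\le\sum_{m=1}^M\sum_{x\in\cX}2^{-\sfd(x;g(m))}\le M2^{h_\gamma(|\cX|)}.
\label{eq:kraft}
\end{equation}
By Jensen's inequality,
\begin{equation*}
H(X)-\bbE[\ell(X)]=\bbE\left[\log\frac{2^{-\ell(X)}}{R_X(X)}\right]\le\log\sum_{x\in\cX}2^{-\ell(x)}.
\end{equation*}
These two bounds and $\ell\ge0$ prove~\eqref{eq:conv1}. Proposition~\ref{prop:key} then gives~\eqref{eq:conv2}.
\end{IEEEproof}

\section{Achievability}
\label{sec:ach}
We lay the symbols end to end on $[0,1)$ as intervals whose lengths are their probabilities, longest first. We then cut $[0,1)$ into $M$ equal parts and transmit the part in which the interval of the observed symbol begins.

\begin{theorem}
\label{thm:ach}
Let $\gamma\ge0$, $M\ge1$, and $F_X\in\cP(\cX)$, and set $\cA=\{F_X(X)<1/M\}$. Then
\begin{align}
d^*(M;\gamma)&\le\bbE\left[1_\cA\,\sfL_\gamma\!\left(\frac{MF_X(X)}{1+MF_X(X)}\right)\right]\label{eq:ach1}\\
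&\le\bbE\left[1_\cA\,\sfL_\gamma\!\left(\frac{MF_X(X)}{2}\right)\right],\label{eq:ach2}
\end{align}
where both integrands are zero outside $\cA$. If $\bbP(\cA)>0$, then~\eqref{eq:ach1} is strict. If in addition $F_X(X)>0$ almost surely, then so is~\eqref{eq:ach2}. Finally, $d^*(M;\gamma)=0$ whenever $|\cX|\le M$.
\end{theorem}
\begin{IEEEproof}
For the last claim, give each symbol its own message and reconstruct it by a point mass. If $\bbP(F_X(X)=0)>0$, then both expectations are infinite, whereas the uniform reconstruction has finite distortion. We may thus assume that $X$ lies in the support of $F_X$, and encode all other symbols arbitrarily. Label this support $[1:K]$, with $F_X(1)\ge\cdots\ge F_X(K)>0$.

\smallskip\noindent
\emph{Compressor.} For $a\in[1:K]$, let
\begin{equation}
S(a)=\sum_{b<a}F_X(b),\qquad f(a)=1+\lfloor MS(a)\rfloor.
\label{eq:code}
\end{equation}
Since $0\le S(a)<1$, we have $f(a)\in[1:M]$.

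\smallskip\noindent
\emph{Decompressor.} Let $g(m)$ be $F_X$ conditioned on the cell $\{a\in[1:K]:f(a)=m\}$. If the cell is empty, $g(m)$ is arbitrary.

\smallskip\noindent
\emph{Average distortion analysis.} Fix $a\in[1:K]$. As $f$ is non-decreasing, the cell containing $a$ has the form $[i:j]$. Moreover, $f(i)=f(j)$ implies
\begin{equation}
S(j)-S(i)<1/M.
\label{eq:cell}
\end{equation}
If $F_X(a)\ge1/M$, then~\eqref{eq:cell} forces $i=j$, since $i<j$ would give $S(j)-S(i)\ge F_X(i)\ge F_X(a)$. Hence $\ell(a)=\sfL_\gamma(1)=0$.

If $F_X(a)<1/M$, we use that the cell has $F_X$-mass
\begin{equation*}
S(j)-S(i)+F_X(j)<1/M+F_X(a).
\end{equation*}
The probability that $g(f(a))$ gives to $a$ therefore exceeds
\begin{equation*}
\frac{MF_X(a)}{1+MF_X(a)},\quad\text{which exceeds}\quad\frac{MF_X(a)}{2}.
\end{equation*}
Applying the strictly decreasing function $\sfL_\gamma$ and averaging over $a\sim R_X$ proves~\eqref{eq:ach1} and~\eqref{eq:ach2}, both strictly if $\bbP(\cA)>0$.
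\end{IEEEproof}

\section{Asymptotics and Comparisons}
\label{sec:asym}
\subsection{Asymptotics}
The main theorem follows by applying the two single-shot bounds to a block.

\begin{theorem}
\label{thm:main}
Let $X_1,X_2,\ldots$ be independent copies of $X\sim R_X$ on the finite alphabet $\cX$. For all $\gamma\ge0$ and $\sfR\ge0$,
\begin{equation}
\sfD(\sfR;\gamma)=[H(X)-\sfR]^+.
\label{eq:main}
\end{equation}
More precisely, let $V$ be the variance of $\log(1/R_X(X))$. For every $n\ge1$, with $M=\lfloor2^{n\sfR}\rfloor$,
\begin{align}
d_n^*(M;\gamma)&\ge[H(X)-\sfR]^+-\frac{\log(1+\gamma)}{n},\label{eq:low}\\
d_n^*(M;\gamma)&\le[H(X)-\sfR]^++\sqrt{\frac Vn}+\frac2n.\label{eq:up}
\end{align}
\end{theorem}
\begin{IEEEproof}
Since $y/2\le\lfloor y\rfloor\le y$ for $y\ge1$, we have $n\sfR-1\le\log M\le n\sfR$. Applying~\eqref{eq:conv2} to $X^n$, whose entropy is $nH(X)$, gives~\eqref{eq:low}.

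Next, $Z=\log(1/R_{X^n}(X^n))$ is a sum of $n$ independent copies of $\log(1/R_X(X))$, so it has mean $nH(X)$ and variance $nV$. Apply~\eqref{eq:ach2} to $X^n$ with $F_{X^n}=R_{X^n}$, and use~\eqref{eq:trivial}:
\begin{align*}
n\,d_n^*(M;\gamma)&\le\bbE\big[1_\cA\,(Z-\log M+1)\big]\\
&\le\bbE\big[[Z-n\sfR]^+\big]+2\\
&\le n[H(X)-\sfR]^++\bbE\big[|Z-nH(X)|\big]+2.
\end{align*}
The last expectation is at most $\sqrt{nV}$ by Jensen's inequality, which gives~\eqref{eq:up}. Letting $n\to\infty$ yields~\eqref{eq:main}.
\end{IEEEproof}

\subsection{Comparisons}
We now match these statements with those of~\cite{dc}. Nothing below is needed for the proofs above.

\smallskip\noindent
\emph{Main theorem.} Equation~\eqref{eq:main} is~\cite[Thm.~3]{dc}, under the same hypotheses. The bounds~\eqref{eq:low} and~\eqref{eq:up} also show that the lower limit in~\eqref{eq:D} is a limit, and that its value is unchanged if $\gamma=\gamma_n\ge0$ varies with $n$, provided that $\log(1+\gamma_n)=o(n)$.

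\smallskip\noindent
\emph{Converse.} The bound~\eqref{eq:conv1} is~\cite[Thm.~1]{dc}. The alphabet-free estimate in~\cite[Prop.~2]{dc} is
\begin{equation}
h_\gamma(|\cX|)\le\log\big(1+\rme^{\max(1,\gamma)/\rme}\big).
\label{eq:old}
\end{equation}
Since $\rme^{y/\rme}\ge y$ for all real $y$, Proposition~\ref{prop:key} implies~\eqref{eq:old} for every $\gamma\ge0$. Its constant grows logarithmically in $\gamma$ rather than linearly: at $\gamma=100$, it is about $6.66$ bits, against $53.07$ bits in~\eqref{eq:old}. The two-parameter formula for $h_\gamma$ from which~\eqref{eq:old} is derived in~\cite{dc} is neither used nor reproved here.

\smallskip\noindent
\emph{Achievability.} With $\iota_{F_X}(x)=\log(1/F_X(x))$, substituting $MF_X(x)=2^{\log M-\iota_{F_X}(x)}$ turns~\eqref{eq:ach1} and~\eqref{eq:ach2} into the two bounds of~\cite[Thm.~2]{dc}. They are written there as strict inequalities for $|\cX|>M$. Theorem~\ref{thm:ach} gives this strictness when $R_X$ and $F_X$ have full support, because some symbol then has $F_X(x)\le1/|\cX|<1/M$. Without full support, the conditions for strictness in Theorem~\ref{thm:ach} cannot be dropped: all three quantities vanish if $\bbP(\cA)=0$, and both bounds are infinite if $\bbP(F_X(X)=0)>0$.

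\section{Conclusion}
\label{sec:concl}
Taking logarithms in~\eqref{eq:key} and recalling~\eqref{eq:trivial} gives, for $0<t\le1$ and $\gamma\ge0$,
\begin{equation}
\log\frac1t-\log(1+\gamma)\le\sfL_\gamma(t)\le\log\frac1t.
\end{equation}
The focal term thus saves at most $\log(1+\gamma)$ bits on a block of any length, which explains why it disappears from the distortion-rate function. This inequality and the code~\eqref{eq:code} are enough to recover the three coding theorems of~\cite{dc}. Both control the distortion of each source outcome separately, so they may also be useful for the excess-distortion problem raised in~\cite{dc}.

\end{document}
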